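# A Short Convergence Proof for the Riemannian Approach to the Radial Distribution Network Load Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main result of Heidarifar, Andrianesis and Caramanis: their Load Flow (LF) method for radial networks is a Riemannian approximate Newton method that descends at every iteration and converges locally at a superlinear rate. A single estimate for the mismatch vector covers both manifolds and all three retractions. It yields descent, acceptance of the unit step, and a quadratic rate. The proof uses the chain rule, the product rule and Taylor's formula, and invokes no convergence theorem. We also make explicit the nonsingularity and stepsize conditions on which the original argument relies, and show that the result fails if they are dropped.

**Index Terms:** Load flow, branch flow model, Riemannian optimization, retraction, Armijo rule.

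## I. Introduction

The steady state of a distribution network is found by solving the nonlinear Load Flow (LF) equations. For radial networks, these take the form of the Branch Flow Model (BFM) of Baran and Wu [1]. Bolognani and Dörfler [2] viewed the set of power flows as a manifold and used its tangent spaces as linear approximations. Heidarifar, Andrianesis and Caramanis [3] turned this view into an exact solution method. They keep some of the equations as a manifold constraint, solve the others on the tangent space, and return to the manifold by a retraction with an Armijo search. Their main result [3, Props. 1 and 2] is that this is a Riemannian approximate Newton method with guaranteed descent and a local superlinear rate. Its proof rests on five lemmas, two Hessian formulas, and two general convergence theorems of Absil, Mahony and Sepulchre [4].

Several analyses of related methods are available. The search direction of [3] is a Riemannian Gauss–Newton direction [4, Sec. 8.4.1], whose local convergence without a line search is analyzed by Breiding and Vannieuwenhoven [5]. Bortoloti, Fernandes and Ferreira [6] treat damped Newton methods for vector fields on manifolds. Intersecting a tangent space with an affine space is also the basic step of Schost and Spaenlehauer [7], recently regularized by Zheng and Chen [8].

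We borrow two known ideas. The first is that a smooth map onto a manifold that fixes the manifold pointwise defines a retraction; see [9, Prop. B.2], and [10] for the nearest-point projection. The second is to study a damped Newton method through its residual, as Polyak and Tremba [11] do in Euclidean space. In the setting of [3], the two combine into the estimate

$$\mathbf g\big(\mathcal R_{\mathbf x}(t\boldsymbol\xi)\big)=(1-t)\,\mathbf g(\mathbf x)+O\big(t^2\|\boldsymbol\xi\|^2\big),$$

where $\mathbf g$ is the mismatch, $\mathcal R$ the retraction, $\boldsymbol\xi$ the direction and $t$ the stepsize.

Our contribution has two parts. First, we use this estimate to give one self-contained proof of both propositions of [3], with a quadratic rate. Second, we clarify their hypotheses. The propositions list none, but [3] assumes linearly independent rows in the direction-finding system, and its rate comes from a theorem about unit steps at a nondegenerate solution. We state these conditions, prove that the unit step is accepted for the parameters used in [3], and show that the unconditional reading is false.

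Section II fixes the Riemannian terminology, and Section III describes the manifolds and retractions. Section IV states the results. Section V compares proofs and hypotheses, and Section VI concludes. The proofs are collected in the Appendix.

## II. Riemannian Optimization

We recall the geometric notions (Subsection II-A) and the algorithmic ones (Subsection II-B) that enter the result. All norms are Euclidean or the induced operator norms.

### A. Smooth Manifolds

Let $\mathcal M$ be the zero set of a smooth map $\mathbf h$ on an open subset of $\mathbb R^n$, with $\mathrm D\mathbf h$ of full row rank on $\mathcal M$. The tangent space $\mathcal T_{\mathbf x}\mathcal M=\ker \mathrm D\mathbf h(\mathbf x)$ consists of the velocities at $\mathbf x$ of smooth curves in $\mathcal M$. If $\boldsymbol\Pi_{\mathbf x}$ is the orthogonal projection onto it, the Riemannian gradient and Hessian of a smooth function $f$ are

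$$\operatorname{grad}f(\mathbf x)=\boldsymbol\Pi_{\mathbf x}\nabla f(\mathbf x),\qquad \operatorname{hess}f(\mathbf x)[\boldsymbol\eta]=\boldsymbol\Pi_{\mathbf x}\,\mathrm D\operatorname{grad}f(\mathbf x)[\boldsymbol\eta].$$

### B. Retractions and Approximate Newton Methods

A *retraction* is a smooth map $\mathcal R_{\mathbf x}$ from a neighborhood of $\mathbf 0$ in $\mathcal T_{\mathbf x}\mathcal M$ to $\mathcal M$, with $\mathcal R_{\mathbf x}(\boldsymbol\eta)=\mathbf x+\boldsymbol\eta+o(\|\boldsymbol\eta\|)$.

Fix $\bar\alpha>0$ and $\beta,\sigma\in(0,1)$. Given a tangent direction $\boldsymbol\xi$, the *Armijo rule* selects the first $t$ among $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which $\mathcal R_{\mathbf x}(t\boldsymbol\xi)$ is defined and

$$f\big(\mathcal R_{\mathbf x}(t\boldsymbol\xi)\big)\le f(\mathbf x)+\sigma t\,\langle\operatorname{grad}f(\mathbf x),\boldsymbol\xi\rangle. \tag{1}$$

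An *approximate Newton method* uses directions that satisfy

$$\big(\operatorname{hess}f(\mathbf x)+\mathbf E(\mathbf x)\big)\boldsymbol\xi=-\operatorname{grad}f(\mathbf x) \tag{2}$$

with a small error operator $\mathbf E$. As in [3], small means that, for a constant $\gamma$,

$$\|\mathbf E(\mathbf x)\|\le\gamma\,\|\operatorname{grad}f(\mathbf x)\|. \tag{3}$$

## III. LF as a Riemannian Optimization Problem

The network is a tree with root $0$ and further nodes $1,\dots,J$. Line $j$ runs from the upstream node $i=i(j)$ to node $j$, and $\mathcal J'(j)$ is the set of lines leaving $j$. Line $j$ has resistance $r_j$, reactance $x_j$, tap ratio $a_j\ne0$, sending-end flows $P_j,Q_j$, and squared current $l_j$. Node $j$ has shunt parameters $G_j,B_j$, injections $p_j,q_j$, and squared voltage $v_j$. The value $v_0>0$ is fixed.

We recall the model (Subsection III-A), put the two formulations of [3] in a common form (Subsection III-B), and do the same for the three retractions (Subsection III-C).

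### A. BFM Formulation

For $j=1,\dots,J$, the BFM reads

$$\sum_{j'\in\mathcal J'(j)}P_{j'}-P_j+a_j^2r_jl_j+G_jv_j=p_j, \tag{4}$$

$$\sum_{j'\in\mathcal J'(j)}Q_{j'}-Q_j+a_j^2x_jl_j-B_jv_j=q_j, \tag{5}$$

$$v_j=v_i/a_j^2-2(r_jP_j+x_jQ_j)+a_j^2(r_j^2+x_j^2)\,l_j, \tag{6}$$

$$v_il_j=P_j^2+Q_j^2. \tag{7}$$

An *LF solution* satisfies (4)–(7) with prescribed injections $(\mathbf p,\mathbf q)=(\bar{\mathbf p},\bar{\mathbf q})$. The $v_i$ are squared magnitudes and the formulas of [3] divide by them, so we work where $v_i>0$ at every upstream node.

### B. Riemannian Optimization Problem Formulations

Both formulations have the form

$$\min_{\mathbf x\in\mathcal M}\ f(\mathbf x)=\|\mathbf g(\mathbf x)\|^2,\qquad \mathbf g(\mathbf x)=\mathbf A\mathbf x-\mathbf b. \tag{8}$$

*1) BFM Manifold:* Here $\mathbf x=(\mathbf P,\mathbf Q,\mathbf l,\mathbf v,\mathbf p,\mathbf q)\in\mathbb R^{6J}$. The constraints $\mathbf h=\mathbf 0$ are (4)–(7), and $\mathbf g=(\mathbf p-\bar{\mathbf p},\mathbf q-\bar{\mathbf q})$.

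*2) Quadratic Equality (QE) Manifold:* Here $\mathbf x=(\mathbf P,\mathbf Q,\mathbf l,\mathbf v)\in\mathbb R^{4J}$. The constraints $\mathbf h=\mathbf 0$ are (7), and $\mathbf g$ is the mismatch in (4)–(6) at the prescribed injections.

In both cases $\mathrm D\mathbf h$ has full row rank. For the QE manifold, its block in $\mathbf l$ is diagonal with entries $v_i$. For the BFM manifold, list the pairs $(l_j,v_j)$ from the root outward, followed by $\mathbf p,\mathbf q$. The block in these variables is triangular with diagonal entries $v_i$ and $\pm1$.

In both cases, too, $\mathbf F=(\mathbf h,\mathbf g)$ has as many components as variables, and its zeros are the LF solutions.

### C. Retractions

Each retraction of [3] depends only on the point $\mathbf x+\boldsymbol\eta$. That is, $\mathcal R_{\mathbf x}(\boldsymbol\eta)=\rho(\mathbf x+\boldsymbol\eta)$ for one of the following maps $\rho$.

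*1) BFM Manifold Retraction:* The map $\rho^{\rm BFM}$ keeps $\mathbf P,\mathbf Q$. Sweeping from the root outward, it recomputes $l_j$ from (7) and $v_j$ from (6). It then recomputes $\mathbf p,\mathbf q$ from (4) and (5). It is defined where the sweep produces positive upstream voltages.

*2) QE Manifold Retractions:* The map $\rho_1^{\rm QE}$ keeps $\mathbf v$ and sends

$$(P_j,Q_j,l_j)\mapsto\frac{v_i}{D_j-l_j+v_i}\,\big(2P_j,\ 2Q_j,\ D_j+l_j-v_i\big), \tag{9}$$

where $D_j=\sqrt{4P_j^2+4Q_j^2+(l_j-v_i)^2}$. It is defined where the upstream voltages and the denominators in (9) are positive. The map $\rho_2^{\rm QE}$ keeps $\mathbf P,\mathbf Q,\mathbf v$ and recomputes $\mathbf l$ from (7). It is defined where the upstream voltages are positive.

The following estimate is standard for retractions [5, Lemma 1]. We prove it directly, and it shows in particular that the three maps do define retractions.

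**Lemma 1.** *Each of the three maps takes values in $\mathcal M$. For every $\bar{\mathbf x}\in\mathcal M$ there are $\delta,C>0$ such that $\mathcal R_{\mathbf x}(\boldsymbol\eta)$ is defined and*

$$\|\mathcal R_{\mathbf x}(\boldsymbol\eta)-\mathbf x-\boldsymbol\eta\|\le C\|\boldsymbol\eta\|^2 \tag{10}$$

*for all $\mathbf x\in\mathcal M$ and $\boldsymbol\eta\in\mathcal T_{\mathbf x}\mathcal M$ with $\|\mathbf x-\bar{\mathbf x}\|\le\delta$ and $\|\boldsymbol\eta\|\le\delta$.*

See Appendix A for the proof.

## IV. The Approximate Newton Method

At $\mathbf x\in\mathcal M$, the method seeks a tangent vector $\boldsymbol\xi$ with $f(\mathbf x+\boldsymbol\xi)=0$, that is,

$$\mathrm D\mathbf h(\mathbf x)\boldsymbol\xi=\mathbf 0,\qquad \mathbf A\boldsymbol\xi=-\mathbf g(\mathbf x). \tag{11}$$

> **Algorithm 1** ([3, Algorithm 3]). Start from $\mathbf x_0\in\mathcal M$. For $k=0,1,\dots$, while $f(\mathbf x_k)>0$:
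> 1. Solve (11) at $\mathbf x_k$ for $\boldsymbol\xi_k$.
> 2. Choose $t_k$ by the Armijo rule (1).
> 3. Set $\mathbf x_{k+1}=\mathcal R_{\mathbf x_k}(t_k\boldsymbol\xi_k)$.

We omit the stopping tolerance of [3], which only truncates the run.

**Definition 1.** A point $\mathbf x\in\mathcal M$ is *regular* if the rows of (11) are linearly independent, i.e., if the square matrix $\mathrm D\mathbf F(\mathbf x)$ is invertible.

The next statement is Propositions 1 and 2 of [3], with the hypotheses written out and the rate given as quadratic.

**Proposition 1.** *Consider Algorithm 1 on either manifold, with any of its retractions.*

*(i) Descent. If $f(\mathbf x)>0$ and $\boldsymbol\xi$ solves (11), then $\langle\operatorname{grad}f(\mathbf x),\boldsymbol\xi\rangle=-2f(\mathbf x)$, the Armijo search terminates, and the step strictly decreases $f$.*

*(ii) Approximate Newton property. Every solution of (11) satisfies (2) with*

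$$\mathbf E(\mathbf x)=-2\sum_\nu g_\nu(\mathbf x)\operatorname{hess}g_\nu(\mathbf x), \tag{12}$$

*where the $g_\nu$ are the components of $\mathbf g$. Every regular point has a neighborhood in $\mathcal M$ on which (3) holds.*

*(iii) Rate. Let $\mathbf x_*$ be a regular LF solution. There is $K>0$ such that, for all $\mathbf x\in\mathcal M$ near $\mathbf x_*$, system (11) has a unique solution $\boldsymbol\xi$ and*

$$\|\mathcal R_{\mathbf x}(\boldsymbol\xi)-\mathbf x_*\|\le K\|\mathbf x-\mathbf x_*\|^2. \tag{13}$$

*If $\bar\alpha=1$ and $\sigma<1/2$, every run started close enough to $\mathbf x_*$ takes only unit steps and converges to $\mathbf x_*$ at least Q-quadratically.*

See Appendix B for the proof. Part (iii) covers the values $\bar\alpha=1$, $\beta=0.3$, $\sigma=0.05$ with which [3] runs the method. The same estimate also describes accumulation points, and the rate for all other parameter values.

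**Corollary 1.** *Let $\{\mathbf x_k\}$ be an infinite run with arbitrary $\bar\alpha>0$ and $\beta,\sigma\in(0,1)$.*

*(i) Every regular accumulation point is an LF solution, and hence a critical point of $f$.*

*(ii) Suppose the run converges to a regular LF solution. The rate is Q-superlinear if and only if $t_k=1$ for all large $k$, and it is then at least Q-quadratic.*

See Appendix C for the proof.

## V. Comparisons

We compare our argument with earlier ones (Subsection V-A) and then examine its hypotheses (Subsection V-B). Remarks on [3] refer to its arXiv version.

### A. Comparison with Earlier Proofs

The table shows what replaces each part of the original proof.

| Task | In [3] | Here |
|---|---|---|
| Retractions | Three lemmas, by differentiating the formulas | Differentiate the identity $\rho(\mathbf x)=\mathbf x$ on $\mathcal M$ |
| Descent | Two lemmas and [4, Thm. 4.3.1] | Estimate (14) for small $t$ |
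| Approximate Newton property | Two Hessian formulas with derivatives of $\boldsymbol\Pi_{\mathbf x}$ | One product rule |
| Rate | [4, Thm. 8.2.1] | Estimate (14) at $t=1$ |
| Acceptance of $t=1$ | Not addressed | Estimate (14) at $t=1$ |

In particular, our proof of the rate uses neither the Hessian nor the operator $\mathbf E$.

The closest alternative route is [5, Thm. 1], which gives (13) once the retractions have been verified. Its proof compares $\mathbf x_*-\mathbf x$ with its tangent projection and controls a pseudoinverse through singular values. It covers nonzero residuals as well, but leaves out the line search. The analysis in [6] includes a line search, for the exact Newton direction of a vector field. It uses parallel transport and inverse retractions to contract the distance, and a further lemma to pass from the distance to the cost.

These steps are unnecessary here for two reasons. The mismatch is affine with values in a fixed vector space, so a tangent step multiplies it by exactly $1-t$. Its norm is also what the line search tests, so the estimate that gives the rate gives the acceptance of the step.

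### B. Comparison of Hypotheses

The theorem that [3] invokes for the rate, [4, Thm. 8.2.1], assumes unit steps and an invertible Hessian at the limit. At an LF solution, (17) below gives $\langle\operatorname{hess}f[\boldsymbol\eta],\boldsymbol\eta\rangle=2\|\mathbf A\boldsymbol\eta\|^2$ for tangent $\boldsymbol\eta$. The Hessian is therefore invertible exactly when $\ker\mathrm D\mathbf h\cap\ker\mathbf A=\{\mathbf 0\}$, that is, when the solution is regular. So the original argument needs our conditions as well. We now show that they cannot be dropped.

*1) Stepsize:* If no trial step $\bar\alpha\beta^m$ equals $1$, the unit step is never tried. If $\sigma>1/2$, it is always rejected, because the right side of (16) below is negative at $t=1$. In either case, Corollary 1(ii) rules out a superlinear rate at a regular solution.

*2) Regularity of the Solution:* Take one line with $v_0=a_1=r_1=1$, $x_1=0$, no shunt, $\bar p_1=-1/4$ and $\bar q_1=0$. The only LF solution has $P_1=1/2$ and $Q_1=0$. At a point with $Q_1=0$ and $P_1\ne1/2$, system (11) gives $\xi^{Q_1}=0$ and $\xi^{P_1}=-(P_1-1/2)/2$. With $\bar\alpha=1$ and either $\rho^{\rm BFM}$ or $\rho^{\rm QE}_2$, each iteration multiplies $P_1-1/2$ by $1-t_k/2\ge1/2$. Convergence is at best linear, however close the start.

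*3) Regularity of Accumulation Points:* Within its proofs, [3] also asserts that every accumulation point is critical. It checks only the sign of $\langle\operatorname{grad}f,\boldsymbol\xi_k\rangle$, whereas [4, Thm. 4.3.1] also needs bounded directions along subsequences tending to noncritical points. Newton iterations are known to stall at singular noncritical points [12], [13]. The following example shows that this happens for a feasible LF problem.

Take lines $0\to1$, $1\to2$, $1\to3$ with $(r_j,x_j)=(1,0),(0,1),(0,-1)$, unit taps and no shunts. Let $v_0=9$, $\bar{\mathbf p}=(0,-1,-1)$ and $\bar{\mathbf q}=\mathbf 0$. The variables $(\mathbf P,\mathbf Q)$ are coordinates on the BFM manifold, with $v_1=9-2P_1+l_1$ and $\mathbf l$ given by (7). The mismatch is

$$\mathbf g=\big(P_2+P_3-P_1+l_1,\ \ 1-P_2,\ \ 1-P_3,\ \ Q_2+Q_3-Q_1,\ \ l_2-Q_2,\ \ -l_3-Q_3\big).$$

It vanishes at $\mathbf P=(3,1,1)$, $\mathbf Q=(0,\,2-\sqrt3,\,\sqrt3-2)$, so the problem is feasible.

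Consider the curve $\mathbf P=(6,1,1)$, $\mathbf Q=(0,s,-s)$, $s\in\mathbb R$. On it, $v_1=1$ and $\mathbf g=(0,0,0,0,\phi,-\phi)$, where $\phi=s^2-s+1\ge3/4$. No point of the curve is critical, since $\partial f/\partial P_1=\frac83\phi\,(1+s^2)>0$.

For $s\ne1/2$, system (11) has a unique solution. Its flow components are $\boldsymbol\xi^{\mathbf P}=\mathbf 0$ and $\boldsymbol\xi^{\mathbf Q}=\frac{\phi}{2s-1}(0,-1,1)$. The next iterate therefore lies on the curve, at parameter $s-t\phi/(2s-1)$. There are countably many trial steps $t$, and each of these maps is at most two-to-one. Hence all but countably many starting values of $s$ never reach $1/2$.

Such a run is infinite and all its iterates are regular. It is bounded because $f=2\phi^2$ decreases. It thus has accumulation points, and none of them is critical.

## VI. Conclusions and Future Research

The guarantees for the method of [3] come from two properties: the mismatch is affine, and each retraction is induced by a smooth map that fixes the manifold. These give descent, the approximate Newton property, and a quadratic rate at regular solutions.

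The proof uses no other feature of the network. It therefore applies to any square formulation with these two properties, which may be useful for multi-phase models. Our last example starts at a low voltage, and it leaves open when the flat and warm starts of [3] lead to an LF solution.

## Appendix: Omitted Proofs

### A. Proof of Lemma 1

We first check that each $\rho$ is smooth on an open set containing $\mathcal M$, takes values in $\mathcal M$, and fixes every point of $\mathcal M$.

The maps $\rho^{\rm BFM}$ and $\rho_2^{\rm QE}$ are rational, and they solve the equations of $\mathcal M$ uniquely for the recomputed variables. They therefore have all three properties.

For $\rho_1^{\rm QE}$, the condition $D_j-l_j+v_i>0$ forces $D_j>0$, so the map is smooth on its open domain. Its values satisfy (7) because

$$4(P_j^2+Q_j^2)=(D_j-l_j+v_i)(D_j+l_j-v_i).$$

On $\mathcal M$ we have $D_j=l_j+v_i$, so the denominator in (9) is $2v_i>0$ and (9) is the identity.

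Now let $\mathbf c$ be a curve in $\mathcal M$ with $\mathbf c(0)=\mathbf x$ and $\mathbf c'(0)=\boldsymbol\eta$. Differentiating $\rho\circ\mathbf c=\mathbf c$ gives $\mathrm D\rho(\mathbf x)\boldsymbol\eta=\boldsymbol\eta$. Choose $\delta$ so that the closed ball of radius $2\delta$ about $\bar{\mathbf x}$ lies in the domain of $\rho$. The second derivatives of $\rho$ are bounded on this ball, so Taylor's formula for $\rho(\mathbf x+\boldsymbol\eta)$ at $\mathbf x$ gives (10). ∎

### B. Proof of Proposition 1

Let $\boldsymbol\xi$ solve (11), and write $\mathbf x(t)=\mathcal R_{\mathbf x}(t\boldsymbol\xi)$ and $e=\|\mathbf g(\mathbf x)\|$. Since $\mathbf g$ is affine, $\mathbf g(\mathbf x+t\boldsymbol\xi)=(1-t)\mathbf g(\mathbf x)$. Lemma 1 then gives, locally uniformly in $\mathbf x$,

$$\mathbf g(\mathbf x(t))=(1-t)\,\mathbf g(\mathbf x)+O\big(t^2\|\boldsymbol\xi\|^2\big)\qquad\text{when } t\|\boldsymbol\xi\|\le\delta. \tag{14}$$

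Near a regular point, $\mathrm D\mathbf F(\mathbf x)^{-1}$ exists and is bounded. There (11) has a unique solution, and

$$\|\boldsymbol\xi\|=O(e). \tag{15}$$

*(i)* By (11), $\langle\operatorname{grad}f,\boldsymbol\xi\rangle=2\langle\mathbf g,\mathbf A\boldsymbol\xi\rangle=-2f$. The Armijo test (1) thus reads

$$f(\mathbf x(t))\le(1-2\sigma t)\,f(\mathbf x). \tag{16}$$

For fixed $\mathbf x$ and $\boldsymbol\xi$, (14) gives $f(\mathbf x(t))=(1-2t)f(\mathbf x)+O(t^2)$. As $\sigma<1$ and $f(\mathbf x)>0$, every small $t>0$ passes the test. By (16), the accepted step strictly decreases $f$.

*(ii)* The product rule applied to $\operatorname{grad}f=2\sum_\nu g_\nu\operatorname{grad}g_\nu$ gives the usual Gauss–Newton splitting

$$\operatorname{hess}f[\boldsymbol\eta]=2\sum_\nu(\mathbf A\boldsymbol\eta)_\nu\operatorname{grad}g_\nu-\mathbf E\boldsymbol\eta, \tag{17}$$

with $\mathbf E$ as in (12). For $\boldsymbol\eta=\boldsymbol\xi$, the first term on the right is $-\operatorname{grad}f$ by (11). This proves (2).

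Near a regular point, (15) gives

$$2e^2=-\langle\operatorname{grad}f,\boldsymbol\xi\rangle\le\|\operatorname{grad}f\|\cdot O(e),$$

so $e=O(\|\operatorname{grad}f\|)$. The operators $\operatorname{hess}g_\nu$ are locally bounded, so $\|\mathbf E\|=O(e)$. This proves (3).

*(iii)* We have $\mathbf F(\mathbf y)=\mathrm D\mathbf F(\mathbf x_*)(\mathbf y-\mathbf x_*)+O(\|\mathbf y-\mathbf x_*\|^2)$ with $\mathrm D\mathbf F(\mathbf x_*)$ invertible, and $\|\mathbf F\|=\|\mathbf g\|$ on $\mathcal M$. Hence there is $c>0$ such that, for $\mathbf y\in\mathcal M$ near $\mathbf x_*$,

$$c\,\|\mathbf y-\mathbf x_*\|\le\|\mathbf g(\mathbf y)\|\le\|\mathbf A\|\,\|\mathbf y-\mathbf x_*\|. \tag{18}$$

As $\mathbf x\to\mathbf x_*$, (15) gives $\boldsymbol\xi\to\mathbf 0$, so by Lemma 1 the point $\mathbf x(1)$ is defined and tends to $\mathbf x_*$. Setting $t=1$ in (14) and using (15), we obtain

$$\|\mathbf g(\mathbf x(1))\|=O(e^2).$$

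Applying (18) at $\mathbf x(1)$ and at $\mathbf x$ gives (13).

If $\sigma<1/2$, then also $f(\mathbf x(1))=O(e^4)\le(1-2\sigma)e^2$ near $\mathbf x_*$, so $t=1$ passes (16). Take a ball about $\mathbf x_*$, of radius at most $1/(2K)$, on which this and (13) hold. With $\bar\alpha=1$, every step from a point of the ball is a unit step and at least halves the distance to $\mathbf x_*$. The run therefore stays in the ball and converges at the rate (13). ∎

### C. Proof of Corollary 1

*(i)* Let $\bar{\mathbf x}$ be a regular accumulation point. Take a bounded neighborhood $U$ of $\bar{\mathbf x}$ in $\mathcal M$ on which (14) and (15) hold uniformly. Both $e$ and $\boldsymbol\xi$ are bounded on $U$, so for small $t$, uniformly on $U$,

$$f(\mathbf x(t))=\big(1-2t+O(t^2)\big)f(\mathbf x).$$

Hence there is $\tau\in(0,\bar\alpha]$ such that every $t\le\tau$ passes (16) at every point of $U$. The accepted step is then at least $\beta\tau$, and each visit to $U$ multiplies $f$ by at most $1-2\sigma\beta\tau$. There are infinitely many visits and $f$ never increases. Thus $f(\mathbf x_k)\to0$, and $f(\bar{\mathbf x})=0$.

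*(ii)* Put $e_k=\|\mathbf g(\mathbf x_k)\|$. For large $k$, (14) and (15) give

$$e_{k+1}/e_k=|1-t_k|+O(e_k).$$

By (18), the rate is Q-superlinear exactly when this ratio tends to $0$, that is, when $t_k\to1$. The trial steps $\bar\alpha\beta^m$ accumulate only at $0$, so this means $t_k=1$ for all large $k$. In that case (13) applies. ∎

## References

[1] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Del.*, vol. 4, no. 1, pp. 725–734, 1989.

[2] S. Bolognani and F. Dörfler, "Fast power system analysis via implicit linearization of the power flow manifold," in *Proc. 53rd Allerton Conf. Commun., Control, Comput.*, 2015.

[3] M. Heidarifar, P. Andrianesis, and M. Caramanis, "A novel Riemannian optimization approach to the radial distribution network load flow problem," arXiv:2004.03752, 2020.

[4] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton Univ. Press, 2008.

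[5] P. Breiding and N. Vannieuwenhoven, "Convergence analysis of Riemannian Gauss–Newton methods and its connection with the geometric condition number," arXiv:1708.02488, 2017.

[6] M. A. A. Bortoloti, T. A. Fernandes, and O. P. Ferreira, "On the globalization of Riemannian Newton method," arXiv:2008.06557, 2020.

[7] É. Schost and P.-J. Spaenlehauer, "A quadratically convergent algorithm for structured low-rank approximation," *Found. Comput. Math.*, vol. 16, pp. 457–492, 2016.

[8] D. Zheng and S. Chen, "A regularized Newton-type method for manifold–affine intersection problems under intrinsic transversality," arXiv:2606.31738, 2026.

[9] M. Lezcano-Casado and D. Martínez-Rubio, "Cheap orthogonal constraints in neural networks: A simple parametrization of the orthogonal and unitary group," arXiv:1901.08428, 2019.

[10] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.*, vol. 22, no. 1, pp. 135–158, 2012.

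[11] B. Polyak and A. Tremba, "New versions of Newton method: Step-size choice, convergence domain and under-determined equations," arXiv:1703.07810, 2017.

[12] M. J. D. Powell, "A hybrid method for nonlinear equations," in *Numerical Methods for Nonlinear Algebraic Equations*, P. Rabinowitz, Ed. Gordon and Breach, 1970.

[13] R. H. Byrd, M. Marazzi, and J. Nocedal, "On the convergence of Newton iterations to non-stationary points," *Math. Program.*, vol. 99, pp. 127–148, 2004.
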